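# Networks of Timed CLTLoc Games: The Decidable Architectures under Public Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical distributed synthesis is undecidable once two controllers have incomparable observations. We show that the boundary lies elsewhere in dense time, and we locate it for networks of Timed CLTLoc Games. These are turn-based games on strongly non-Zeno arenas. Several agents with perfect recall observe private signals, while all delays and the owner of each turn are public. A *tolerant* agent acts only where it chooses the delay, and fixes that delay only up to an open interval of its choice, which may be arbitrarily short. An *unrestricted* agent chooses exact delays, and may also issue commands that the environment times.

We prove that synthesis is decidable for an architecture if, and only if, any two agents with incomparable observations both see every signal seen by an unrestricted agent. The algorithm handles arbitrary CLTLoc winning conditions, and the problem is TOWER-complete over the decidable architectures. In particular, *every* architecture of tolerant agents is decidable. This fails if the agents may race for a move, as in classical Timed Games. We also exhibit a class of reachability networks for which synthesis is undecidable at each fixed sampling rate, although the existence of a sufficient rate is decidable.

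## 1 Introduction

A real-time plant is often operated by several controllers, each with its own sensors. Synthesis then asks for one strategy per controller, using only what that controller observes, such that the strategies together meet a specification in every environment.

Manini, Rossi, and San Pietro [18] recently introduced *Timed CLTLoc Games* (TCGs). In a TCG the controller picks each action, the current location determines who picks the delay, and the environment resolves the remaining non-determinism. Objectives are written in Constraint Linear Temporal Logic over clocks (CLTLoc). They solve these games for one fully informed controller and several patterns of formulae. They leave networks of interacting agents and wider classes of objectives for future work.

At first sight, networks are hopeless. Without clocks, synthesis is decidable when the controllers are linearly ordered by their information, and undecidable otherwise [14, 19, 20]. One would expect clocks to make matters worse.

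However, consider two robots that watch different parts of a production line. If the first must hand over a piece between one and two seconds from now, it can select the instant according to everything it has seen. The second robot observes that instant and learns the entire history of the first. If the first robot instead tells a human operator to move the piece, the operator selects the instant, and the timing says nothing. Thus the partition of locations in a TCG determines how information flows through a network. We find exactly when this flow makes synthesis decidable.

**Related works.** The hierarchical case of untimed synthesis is due to Peterson and Reif [19], Pnueli and Rosner [20], and Kupferman and Vardi [17]. Finkbeiner and Schewe [14] characterized the decidable architectures by the absence of *information forks*. Later decidable classes require common knowledge of the state, or a hierarchy of information, to recur along each play [7, 8]. Our networks need satisfy neither condition.

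Encoding observations in a real-valued control is an old idea in decentralized control [21]. The closest use of it is by Hermanns, Krčál, and Vester [16], whose agents communicate their states by delaying synchronization. They solve quantitative reachability for two players in a stochastic model where such delaying is unrestricted. We treat any number of agents, clock constraints, and an adversarial environment, and we classify the architectures. Strategies that name intervals follow the limit-robust strategies of Chatterjee, Henzinger, and Prabhu [13].

Our proof passes through games in which whole histories are disclosed. Berwanger, Doyen, and Soullard [6] solve such *full-information protocols* for one active player and a visible objective, and our nested types adapt their construction. We need several active players and a hidden objective. Synthesis for two processes with unbounded messages is studied in [4, 9].

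**Contributions.** For strongly non-Zeno networks with public delays and turns: (i) we define *timed forks* and prove that an architecture is decidable exactly when it has none; (ii) to this end, we solve hierarchical games with public announcements of unbounded histories and hidden ω-regular objectives; (iii) we prove TOWER-completeness; (iv) we show that exact delays are decidable for arbitrary observations under an openness condition on the network, and derive the result on sampling; and (v) we show that a single race between two tolerant agents brings back undecidability.

Section 2 recalls the background. Section 3 defines networks and states the classification. Section 4 reduces networks without timed forks to untimed games. Section 5 solves these games and proves the lower bounds. Section 6 examines other timing disciplines, and Section 7 concludes.

## 2 Theoretical Background

A *Timed Arena* [18] is a timed automaton [1] $\mathcal A=(\mathit{Act},Q,q_0,X,T,\mathit{Inv})$ whose locations are split into controller locations $Q_{\mathbf c}$ and environment locations $Q_{\mathbf e}$. A *move* has three steps:

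1. The controller picks an action $a$.
2. A delay $\delta\ge0$ is picked, by the controller in $Q_{\mathbf c}$ and by the environment in $Q_{\mathbf e}$.
3. The environment picks an $a$-transition that is enabled after $\delta$.

A *play* is a finite or infinite sequence of moves from $q_0$, with all clocks initially zero. As in [2, 18], **all arenas are strongly non-Zeno**. We use the structural form of this condition: every cycle of transitions resets some clock $x$ and has a guard implying $x\ge1$.

**Constraint LTL over clocks.** A winning condition $\mathcal W$ is an LTL formula whose atoms are locations and comparisons of clocks with natural numbers. It is evaluated on the configurations of a play. It may mention external clocks, whose resets are chosen together with the action. Following [18, Section 4.1], we make these resets part of the action, so that all clocks belong to $X$. We write $c_{\max}$ for the largest constant in $\mathcal A$ and $\mathcal W$.

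**Regions.** We write $[z]$ for the region of a valuation $z$ with respect to $c_{\max}$. The regions $[z+\delta]$, for $\delta\ge0$, depend only on $[z]$ and are called its *successors* [1].

**Automata and games.** We use the following facts [15]. The ω-regular languages include those defined in LTL, are closed under Boolean operations and projection, and are recognized by deterministic parity automata. All these constructions have elementary cost. Priorities label transitions, and a run accepts if the largest priority seen infinitely often is even. Parity games with finitely many priorities are positionally determined, even on infinite graphs, and finite ones can be solved effectively.

## 3 Networks of Timed CLTLoc Games

**Definition 3.1 (Architecture).** An *architecture* $\mathfrak A=(V,O_1,\dots,O_n,U)$ consists of a finite set $V$ of signals, the set $O_i\subseteq V$ observed by each agent $i$, and a set $U\subseteq\{1,\dots,n\}$ of *unrestricted* agents. The other agents are *tolerant*.

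**Definition 3.2 (Network).** A *network* over $\mathfrak A$ consists of an arena, a winning condition, a labelling $\lambda:T\to D^V$ for a finite set $D$, and an assignment of owners to locations. Each controller location is owned by an agent. Each environment location is either owned by an unrestricted agent, or is unowned and offers a single action. The *mode* of a location records its owner, if any, and whether it lies in $Q_{\mathbf c}$ or $Q_{\mathbf e}$.

**Plays and strategies.** The *view* of agent $i$ lists, for each past move, the delay, the values $\lambda(t)|_{O_i}$ emitted by the transition $t$, and the mode of its target. Locations, actions, and resets are otherwise hidden. When agent $i$ owns the current location, its strategy maps its view to:

- an action, at an environment location;
- an action and a delay, at a controller location if $i\in U$;
- an action and a nonempty open interval, at a controller location if $i\notin U$. The environment then picks the delay from the interval.

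A choice at a controller location is *legal* if every delay it permits enables a transition with the chosen action. At an environment location it is legal if some delay does so, and the environment must pick such a delay.

**Definition 3.3 (Winning profile).** A profile of strategies is *winning* if its choices are legal after every finite play consistent with it, and every infinite play consistent with it satisfies $\mathcal W$. *Solving* a network means deciding whether a winning profile exists.

A TCG is a network with one unrestricted agent that owns every location and observes every transition.

**Example 3.4.** The environment shows bit strings $u$ and $v$, of the same arbitrary length $\ell$, to tolerant agents 1 and 2 respectively. Agent 1 then makes one move, with a single available action and a delay in $(0,1)$. Agent 2 must say whether $u=v$. The agents win by dividing $(0,1)$ into $2^\ell$ intervals, one for each $u$. All these delays lead to the same region, so strategies over regions, which suffice for one controller [18], do not suffice for networks. The example also shows that no fixed precision suffices in general.

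**Definition 3.5 (Timed fork).** A *timed fork* is a triple of agents $(i,j,k)$ such that $i\in U$, the sets $O_j$ and $O_k$ are incomparable under inclusion, and $O_i\not\subseteq O_j\cap O_k$. Agent $i$ may coincide with $j$ or $k$.

**Theorem 3.6.** *Consider networks with strongly non-Zeno arenas.*

1. *If $\mathfrak A$ has no timed fork, then solving networks over $\mathfrak A$ is decidable for arbitrary CLTLoc winning conditions.*
2. *If $\mathfrak A$ has a timed fork, then the problem is undecidable, already with one clock and $\mathcal W=\Box\neg\mathit{bad}$.*
3. *When an architecture without timed forks is part of the input, the problem is TOWER-complete. Hardness holds for $U=\varnothing$ and $\mathcal W=\Diamond\mathit{goal}$.*

If all agents are unrestricted, the criterion says that the sets $O_i$ form a chain. If all are tolerant, it always holds. In general it gives the following structure.

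**Lemma 3.7.** *If there is no timed fork, the agents can be numbered so that, for some $m\ge0$ and with $O_0=\varnothing$, we have $O_0\subseteq O_1\subseteq\dots\subseteq O_m$, and every agent $j>m$ is tolerant and satisfies $O_m\subseteq O_j$.*

*Proof.* If $i\in U$, then $O_i$ is comparable with every $O_k$, since otherwise $(i,i,k)$ is a timed fork. Let $M$ be the largest $O_i$ with $i\in U$, or $\varnothing$ if $U$ is empty. Two incomparable sets $O_j,O_k\subseteq M$ would give a timed fork. Hence the agents with $O_j\subseteq M$ form a chain, which we number first. The others are tolerant and observe all of $M$. ∎

We call agents $1,\dots,m$ *lower* and the others *upper*.

## 4 Networks of Timed CLTLoc Games over Regions

Throughout this section we fix a network without timed forks, numbered as in Lemma 3.7. We first replace its clocks by public ones. We then show that regions suffice, provided that certain moves disclose the history of the agent making them.

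### 4.1 Public Clocks

We use one fresh clock per move, as in [3]. Let $\kappa=(c_{\max}+1)(|X|+1)|Q|$.

**Lemma 4.1.** *Any $\kappa$ consecutive moves last more than $c_{\max}$.*

*Proof.* Every block of $|Q|$ moves contains a cycle, which resets some clock and tests that it is at least 1. Among $|X|+1$ consecutive blocks, two use the same clock. At least one time unit separates its reset in the earlier block from its test in the later one. Repeating this $c_{\max}+1$ times gives the claim. ∎

The *public valuation* of a finite play is $z=(z_0,\dots,z_{\kappa-1})$, where $z_l$ is the sum of the last $l$ delays, or of all delays if there are fewer. A move with delay $\delta$ changes it to
$$\mathrm{shift}(z+\delta)=(0,\ z_0+\delta,\ \dots,\ z_{\kappa-2}+\delta).$$
The map $\mathrm{shift}$ sends each region into a region.

The *pointer* of a clock $x\in X$ is the number of moves since its last reset, or since the start, capped at $\kappa$. If the pointer is $l<\kappa$, then $x=z_l$. Otherwise $x>c_{\max}$, by Lemma 4.1.

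A *symbolic configuration* consists of a location, the pointers, and $[z]$. It determines the atoms of $\mathcal W$. Together with a successor $R$ of $[z]$, it determines which transitions are enabled and the symbolic configurations they lead to.

Call $R$ *open* if no coordinate of its valuations is an integer $\le c_{\max}$. Since $z_0=0$, the set $\{\delta: z+\delta\in R\}$ is an open interval for an open successor $R$, and a single point for any other successor. In particular, only finitely many delays lead to regions that are not open.

### 4.2 Announcement Games

**Definition 4.2.** An *announcement game* consists of:

- players $0,\dots,m$ with finite nonempty action sets $A_i$, whose product is $A$, and a finite set $J$ of *witnesses*, who do not act;
- a finite alphabet $\Sigma$, with an equivalence $\approx_i$ for each player and witness, such that $\approx_{i+1}$ refines $\approx_i$ for $i<m$, and $\approx_j$ refines $\approx_m$ for $j\in J$;
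- a map $\mathrm{ann}:\Sigma\to\{0,\dots,m\}\cup J$ that is constant on $\approx_0$-classes;
- an ω-regular language $L\subseteq(A\times\Sigma)^\omega$.

We extend each $\approx_i$ letter by letter to words of equal length. A letter $s$ *announces* $\mathrm{ann}(s)$: it discloses to everybody all the observations made so far by that player or witness. Formally,
$$u\equiv v\iff |u|=|v|\ \text{ and }\ u_{\le t}\approx_{\mathrm{ann}(u_t)}v_{\le t}\ \text{ for all }t.$$
We put $u\sim_i v$ if $u\equiv v$ and $u\approx_i v$. These relations are equivalences and are inherited by prefixes. Announcing 0 discloses nothing.

A strategy of player $i$ is a map $f_i:\Sigma^*\to A_i$ that is constant on $\sim_i$-classes. A profile $f$ *wins* if $(f(\varepsilon),u_1)(f(u_{\le1}),u_2)\cdots\in L$ for every $u\in\Sigma^\omega$.

### 4.3 Semantic Equivalence

We build an announcement game $\mathcal G$ from the network. The players are 0 and the lower agents, and the witnesses are the upper agents. Each lower agent is *in charge* of its own locations. Player 0 is in charge of all other locations. An action of a player is a pair $(a,R)$ of an arena action and a region.

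Each move is represented by two letters.

- The first is a *timing letter* $(\mu,R)$, giving the current mode and the region reached by the delay. Everybody observes it exactly. It announces $i$ if $\mu$ is the mode of a controller location of $i$ and $R$ is open. Otherwise it announces 0.
- The second is the transition $t$. We put $t\approx_i t'$ if the targets have the same mode and $\lambda(t)|_{O_i}=\lambda(t')|_{O_i}$. This letter announces the owner of its target if that owner is upper. Otherwise it announces 0.

We write $w(\rho)$ for the word that represents a play $\rho$.

The language $L$ is defined by a monitor that maintains the symbolic configuration. Before each timing letter it reads the choice $(a,R)$ of the player in charge, ignoring $R$ at environment locations. It ignores all other actions.

1. It stops and rejects if the choice is illegal. At a controller location, legality means that $R$ is a successor enabling an $a$-transition, and that $R$ is open if the owner is tolerant. At an environment location, it means that some successor enables an $a$-transition.
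2. Otherwise, it stops and accepts unless the next two letters are $(\mu,R')$ and $t$, where $\mu$ is the current mode, $R'$ is a successor, $t$ is an $a$-transition enabled in $R'$, and $R'=R$ at a controller location.
3. If it never stops, it accepts exactly when the symbolic configurations satisfy $\mathcal W$.

This language is ω-regular. Given a profile, we call a word *faithful* if the monitor does not stop on it.

**Lemma 4.3.** *If the network has a winning profile, so does $\mathcal G$.*

*Proof.* Let $\sigma$ be winning. Fix a rule that selects, from $z$ and a successor $R$, a delay leading to $R$. Fix another that selects, from $z$ and an open interval, a delay in the interval leading to an open region. Call a play consistent with $\sigma$ *canonical* if its delays follow the first rule at environment locations and the second at locations of tolerant agents.

We claim that canonical plays $\rho,\rho'$ with $w(\rho)\equiv w(\rho')$ have the same delays. Suppose that their first $k$ delays agree. Then their public valuations agree, and their next timing letter $(\mu,R)$ is the same. If $R$ is not open, or $\mu$ is an environment mode, this determines the next delay. Otherwise the letter announces the owner $i$, so the signals in $O_i$ agree on the first $k$ moves. Hence $i$ has the same view in both plays, and the next delay again agrees. This proves the claim.

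Now let $\rho$ end in a location owned by $i$, with player $h$ in charge, and suppose $w(\rho)\sim_h w(\rho')$. The delays and modes agree. The signals in $O_i$ agree as well: for lower $i$ because $h=i$, and for upper $i$ because the last letter, if any, announces $i$. So $i$ has the same view of both plays.

We may therefore define $f_h$ on the class of $w(\rho)$ as the action chosen by $\sigma$, paired, at a controller location, with the region reached by the canonical delay. At an unowned location we use its only action. We define $f$ arbitrarily on the remaining classes.

By induction, every faithful word of even length represents a canonical play, and the next choice is legal. An infinite faithful word represents an infinite play consistent with $\sigma$, which satisfies $\mathcal W$. Thus $f$ wins. ∎

**Lemma 4.4.** *If $\mathcal G$ has a winning profile, so does the network.*

*Proof.* Let $f$ win. We define $\sigma$ on consistent plays $\rho$ by induction on their length $k$, maintaining that $w(\rho)$ is faithful. Let $i$ own the last location, let $h$ be in charge, and let $f_h(w(\rho))=(a,R)$. This choice is legal because $f$ wins.

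Agent $i$ plays $a$. At a controller location, let $I=\{\delta:z+\delta\in R\}$.

- If $I$ is a point, then $i$ is unrestricted and plays that delay.
- Otherwise, a fixed rule selects disjoint nonempty open subintervals of $I$, one for each element of $(D^{O_i})^k$. Agent $i$ takes the subinterval indexed by the signal values it has observed. It plays this subinterval if it is tolerant, and a fixed point of it otherwise.

We must check that this depends only on the view of $i$. Let $\rho'$ be a consistent play giving $i$ the same view. It suffices to show $w(\rho)\sim_h w(\rho')$.

The two plays have the same delays and modes, and hence the same timing letters. Since $h\in\{0,i\}$, we have $w(\rho)\approx_h w(\rho')$. Three kinds of announcement remain to be checked.

- Suppose the timing letter of move $l$ announces an agent $j$. The delay of that move lies in the same subinterval in both plays. Hence the signals in $O_j$ agree on the first $l-1$ moves, as required.
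- Suppose the transition of move $l<k$ announces an upper agent $j$. This agent is tolerant and makes move $l+1$, whose timing letter therefore announces $j$. The previous case applies.
- If the transition of move $k$ announces an agent, that agent is $i$, and its signals agree by assumption.

So $\sigma$ is well defined. Its choices are legal, and every move they permit extends $w(\rho)$ faithfully. The same holds at unowned locations. Since $f$ wins, every infinite consistent play satisfies $\mathcal W$. ∎

The two lemmas give the following theorem.

**Theorem 4.5.** *A network without timed forks has a winning profile if, and only if, its announcement game has one.*

## 5 Solving Networks of Timed CLTLoc Games

We solve announcement games by removing first the witnesses and then the players, one at a time. We then prove the lower bounds.

### 5.1 Eliminating Witnesses

A witness may disclose an arbitrarily long history, and so rule out past events that player $m$ considered possible. Moreover, the players may never learn the state of an automaton for $L$. The next lemma shows that sets of states nevertheless carry enough information.

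For a deterministic automaton $\mathcal B$ over $A\times\Sigma$, a sequence of actions, and a set $H$ of words of equal length, let $\mathrm{st}(H)$ be the set of states reached on the words of $H$ with these actions.

**Lemma 5.1.** *One can compute a deterministic finite automaton $\mathcal B$ and an ω-regular language $\mathit{Good}$ with the following property. Let $\bar a\in A^\omega$ and $u\in\Sigma^\omega$, and let $H_t$ be the $\sim_m$-class of $u_{\le t}$. Then $(\mathrm{ann}(u_t),\mathrm{st}(H_t))_{t\ge1}\in\mathit{Good}$ if, and only if, $(\bar a,v)\in L$ for every $v$ with $v_{\le t}\in H_t$ for all $t$.*

*Proof.* Let $\mathcal P$ be a deterministic parity automaton for $L$. For $Z\subseteq J$, cut a word into consecutive *$Z$-epochs*. Each is the shortest nonempty segment in which every member of $Z$ is announced. The *summary* of an epoch is the triple $(p,r,p')$ consisting of the first state, the largest priority, and the last state of $\mathcal P$ on it. The automaton $\mathcal B$ simulates $\mathcal P$ and stores, for every $Z$, its progress in the current $Z$-epoch and the summaries of the last two completed ones.

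Let $Z$ be the set of witnesses announced infinitely often in $u$. Let $S_e$ be the set of summaries of epoch $e$ over the words in $H_t$, where $t$ is the end of epoch $e+1$. This set can be read from $\mathrm{st}(H_t)$. We claim that a losing $v$ as in the statement exists exactly when the following holds:

> (∗) For some $e_0$, no witness outside $Z$ is announced from epoch $e_0$ on, and there are triples $(p_e,r_e,p_{e+1})\in S_e$, for $e\ge e_0$, with $\limsup r_e$ odd.

The summaries of a losing $v$ give (∗). Conversely, assume (∗). For each $e\ge e_0$, take a word $v^e$ that realizes the triple in the definition of $S_e$. Let $v$ follow $v^{e_0}$ to the end of epoch $e_0$, and follow $v^e$ during each later epoch $e$. The states match at the boundaries, so $\mathcal P$ rejects $(\bar a,v)$.

It remains to check that $v_{\le t}\in H_t$ for all $t$. We have $v\approx_m u$, which also covers all announcements of players. Each $j\in Z$ is announced during epoch $e+1$, so $v^e$ and $u$ are $\approx_j$-equivalent up to the end of epoch $e$. Hence $v\approx_j u$. Every other witness is announced only before epoch $e_0$, where $v$ coincides with $v^{e_0}$. This proves the claim.

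A nondeterministic Büchi automaton can guess and verify $Z$, $e_0$, and the triples. Let $\mathit{Good}$ be the complement of its language. ∎

Using this automaton $\mathcal B$, define for $Z\subseteq J$
$$\mathrm{tp}_Z(H)=\Big(\mathrm{st}(H),\ \big(\{\mathrm{tp}_{Z\setminus\{j\}}(C):C\in H/{\approx_j}\}\big)_{j\in Z}\Big).$$
The *type* of $H$ is $\mathrm{tp}_J(H)$. Types range over a computable finite set.

**Lemma 5.2.** *From the type of $H$ one can compute:*

1. *the type of $HE$, given the next action and a nonempty set $E\subseteq\Sigma$;*
2. *the set of types of the $\approx_j$-classes of $H$, for each $j\in J$.*

*Proof.* We prove (1) for every $\mathrm{tp}_Z$, by induction on $|Z|$. The set of states is updated directly. The $\approx_j$-classes of $HE$ are the products $CF$ with $C\in H/{\approx_j}$ and $F\in E/{\approx_j}$, and the induction hypothesis applies to these.

For (2), the type of $H$ lists the values $\mathrm{tp}_{J\setminus\{j\}}(C)$. So it suffices to show that $\mathrm{tp}_Z(C)$ effectively determines $\mathrm{tp}_{Z\cup\{j\}}(C)$ whenever $j\notin Z$ and $C$ lies within one $\approx_j$-class. We use induction on $|Z|$. The component for $j$ is $\{\mathrm{tp}_Z(C)\}$. For $k\in Z$, each $\approx_k$-class of $C$ also lies within one $\approx_j$-class, so the induction hypothesis gives the component for $k$. ∎

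**Proposition 5.3.** *Every announcement game $\mathcal G$ can be effectively transformed into a game $\mathcal G'$ with the same players and no witnesses, which has a winning profile exactly when $\mathcal G$ does.*

*Proof.* A letter of $\mathcal G'$ is a pair $(c,\tau)$ with $c\in\Sigma/{\approx_m}$. If $c$ announces a witness, then $\tau$ is a type and the new letter announces $m$. Otherwise $\tau=\bot$ and the announcement is unchanged. Player $i$ observes $\tau$ and the $\approx_i$-class of $c$.

A monitor maintains a type, starting with that of $\{\varepsilon\}$. On reading an action and $(c,\tau)$, it applies Lemma 5.2(1) with $E=c$. If $c$ announces a witness $j$, it then checks that $\tau$ belongs to the set given by Lemma 5.2(2), and continues with $\tau$. The players win if some check fails, or if the resulting sequence of original announcements and sets of states lies in $\mathit{Good}$.

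This mirrors the knowledge of player $m$ in $\mathcal G$. Let $H$ be a $\sim_m$-class. If $c$ announces a player, then $Hc$ is a $\sim_m$-class. If $c$ announces a witness $j$, then the $\sim_m$-classes within $Hc$ are its $\approx_j$-classes.

*From $\mathcal G'$ to $\mathcal G$.* Let $f'$ win. Define $f(u)=f'(\alpha(u))$ and $\alpha$ by simultaneous induction, as follows. The word $\alpha(u)$ replaces each letter $u_t$ by its $\approx_m$-class. At a witness announcement it attaches the type of the $\sim_m$-class of $u_{\le t}$, under the actions prescribed by $f$. By induction, $\alpha(u)$ depends only on the $\sim_m$-class of $u$.

Suppose $u\sim_i v$. The prefixes of $u$ and $v$ up to the last witness announcement are $\sim_m$-equivalent, so they have the same image. The later letters carry no types. Hence $\alpha(u)\sim_i\alpha(v)$, and $f$ is a profile. No check fails on an image under $\alpha$, so $f$ wins by Lemma 5.1.

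*From $\mathcal G$ to $\mathcal G'$.* Let $f$ win. We assign a $\sim_m$-class $\beta(u')$ to each word $u'$ of $\mathcal G'$. Put $\beta(\varepsilon)=\{\varepsilon\}$ and $\beta(u'(c,\bot))=\beta(u')c$. If $c$ announces a witness $j$, let $\beta(u'(c,\tau))$ be a fixed $\approx_j$-class of $\beta(u')c$. We choose it to have type $\tau$, under the actions prescribed by $f$, whenever this is possible. Put $f'(u')=f(\beta(u'))$.

If $u'\sim_i v'$, then these words are equal up to the last letter carrying a type. Take one word in the image of this common prefix, and extend it by representatives of the remaining letters of $u'$ and of $v'$. The results are $\sim_i$-equivalent members of $\beta(u')$ and $\beta(v')$. Thus $f'$ is a profile.

Consider an infinite word on which no check fails. The monitor then holds the types of the classes $H_t=\beta(u'_{\le t})$. By König's lemma, some infinite word has all its prefixes in these classes. The profile $f$ prescribes the same actions on all such words, and wins on each of them. By Lemma 5.1, $f'$ wins. ∎

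### 5.2 Eliminating Players

Assume now that there are no witnesses. Strategies then depend only on the $\approx_m$-classes of letters. We replace $\Sigma$ by $\Sigma/{\approx_m}$, and $L$ by the ω-regular set of sequences all of whose preimages lie in $L$. In the resulting *normalized* game, $\approx_m$ is equality. Let $\mathcal P$ be a deterministic parity automaton for $L$, with state set $P$ and initial state $p_0$.

**Lemma 5.4.** *For $m\ge1$, solving a normalized game reduces to solving finitely many normalized games with the same players in which $m$ is never announced.*

*Proof.* Call a letter that announces $m$ a *cut*. A cut makes the entire history public.

For $p\in P$ and a set $E$ of pairs of a priority and a state, define a game $\mathcal G(p,E)$ as follows. Cuts now announce 0, and $\mathcal P$ starts in $p$. If no cut occurs, the players win when the run is accepting. Otherwise, they win when the largest priority up to and including the first cut, paired with the state after it, belongs to $E$.

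Consider a finite parity game on $P$. At $p$, Eve picks a set $E$ for which $\mathcal G(p,E)$ has a winning profile. Adam then picks $(r,p')\in E$, produces priority $r$, and moves to $p'$. He loses if $E$ is empty. We show that Eve wins from $p_0$ exactly when $\mathcal G$ has a winning profile.

Suppose that Eve has a positional winning strategy. Initially and after each cut, all players know the history, and hence the state $p$. They start a winning profile of $\mathcal G(p,E)$, where $E$ is Eve's choice at $p$. A play with finitely many cuts is won by the last profile started. A play with infinitely many cuts is won because the largest priorities of its segments form a play that follows Eve's strategy.

Conversely, let $f$ win $\mathcal G$. Let $w$ be empty or end with a cut, and let $p_w$ be the state reached on $w$ under $f$. Define $f^w(u)=f(wu)$ on words $u$ without cuts, and let $f^w$ be constant on the other words. This is a profile, since $u\sim_i v$ implies $wu\sim_i wv$ for words without cuts. It wins $\mathcal G(p_w,E_w)$, where $E_w$ is the set of pairs it can produce at the first cut.

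Eve maintains such a word $w$, plays $E_w$, and extends $w$ by a segment that realizes Adam's answer. An infinite play then yields a play of $f$, so Eve wins. ∎

The next step is the classical elimination of the best informed player [17, 19, 20].

**Lemma 5.5.** *For $m\ge1$, a normalized game in which $m$ is never announced reduces to a game with players $0,\dots,m-1$ and no witnesses.*

*Proof.* Remove player $m$, and let player $m-1$ additionally choose a map $P\to A_m$ in each round. The new winning condition runs $\mathcal P$, obtaining the action of $m$ by applying this map to the current state. A winning profile of the new game gives one of the old game, because player $m$ can compute both the map and the state.

Conversely, let $f$ win the old game, and fix $f_0,\dots,f_{m-1}$. Since $m$ is never announced, $\sim_{m-1}$ coincides with $\approx_{m-1}$. Consider the parity game with positions $(C,p)\in(\Sigma^*/{\approx_{m-1}})\times P$. In it, player $m$ picks an action, the other actions are determined by $C$, and the opponent picks a letter. Player $m$ wins by following $f_m$, and therefore has a positional winning strategy $g$. In the new game, player $m-1$ supplies the map $g(C,\cdot)$ at $C$. ∎

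**Theorem 5.6.** *Announcement games are decidable, in time bounded by a tower of exponentials of height $O(m+|J|+1)$ in their size.*

*Proof.* Apply Proposition 5.3. Then repeatedly normalize and apply Lemmas 5.4 and 5.5. A normalized game with $m=0$ is an ω-regular game of perfect information, which can be solved. Types involve $|J|+1$ nested powersets. Every other step, including the number of games generated by Lemma 5.4, costs a bounded number of exponentials. ∎

Theorems 4.5 and 5.6 prove Theorem 3.6(1) and the upper bound in Theorem 3.6(3).

### 5.3 Architectures with Timed Forks

*Proof of Theorem 3.6(2).* By Berger's theorem [5] and compactness, it is undecidable whether a finite set of Wang tiles can tile every square $\{0,\dots,\ell\}^2$. We reduce from this problem.

Let $(i,j,k)$ be a timed fork. Suppose that $O_i$ is comparable with both $O_j$ and $O_k$. If $O_i\subseteq O_j$, then $O_i\not\subseteq O_k$, so $O_k\subseteq O_i\subseteq O_j$, a contradiction. The same argument excludes $O_i\subseteq O_k$. Hence one of the following cases holds:

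- **(a)** $O_i$ is incomparable with some $O_l$. Pick signals $s\in O_i\setminus O_l$ and $s'\in O_l\setminus O_i$.
- **(b)** $O_j\cup O_k\subseteq O_i$. Pick signals $s\in O_j\setminus O_k$ and $s'\in O_k\setminus O_j$.

The arena has one clock $x$, which every transition resets. It starts with an *input phase* in unowned locations, with guards $x=1$. For some $\ell$ of its choice, the environment emits two points $\xi,\xi'\in\{0,\dots,\ell\}^2$, on $s$ and $s'$ respectively. A point $(a,b)$ is written on two tracks as $(1^a0^{\ell-a},1^b0^{\ell-b})$. All other signal values, in this phase and later, are blank.

The phase may end only when $\xi'-\xi$ is $(0,0)$, $(1,0)$, or $(0,1)$. Finitely many locations suffice to check this and to remember the case. A pair of tiles *fits* if the tiles are, respectively, equal, horizontally compatible, or vertically compatible.

Agent $i$ moves next, with guard $x=1$. Its location may be of either kind. The following move is made at a controller location with guard $x\ge1$.

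- In case (a), agent $i$ names a tile by its action, and then agent $l$ names a tile. The pair must fit.
- In case (b), agent $i$ names a pair that must fit. The environment then gives the turn either to $j$, who must name the first tile, or to $k$, who must name the second.

A violation leads to the sink $\mathit{bad}$, and success leads to a safe sink. Both sinks are unowned and loop with guard $x=1$.

If every square can be tiled, fix one tiling for each $\ell$. Each agent knows $\ell$ and names the tiles at the points it has seen. This profile wins.

Conversely, consider a winning profile. The delay of agent $i$ is forced, so it conveys nothing. The answers of $i$ and $l$ in case (a), or of $j$ and $k$ in case (b), are therefore functions $g_\ell(\xi)$ and $g'_\ell(\xi')$. These answers fit for every permitted pair of points. Taking $\xi=\xi'$ gives $g_\ell=g'_\ell$, and the other pairs show that $g_\ell$ is a tiling. ∎

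The proof uses either one exact delay or one command timed by the environment. Each of the two powers of an unrestricted agent thus suffices on its own for undecidability.

### 5.4 Computational Complexity

TOWER is the class of problems solvable in time bounded by a tower of exponentials whose height is elementary in the input size. Completeness is with respect to elementary reductions [22]. We use Stockmeyer's nested counters [23], checked by hidden challenges in the manner of [6, 19].

*Proof of the lower bound in Theorem 3.6(3).* Let $N_0=2$ and $N_{j+1}=2^{N_j}$. Given a tile set and $r$ in unary, it is TOWER-hard to decide whether some rectangle of width $N_r$ can be tiled with a white boundary. This follows from the usual encoding of space-bounded computations [24].

*Encoding.* A 0-block is a bit. A $(j+1)$-block is a bracketed list of cells $(d,b)$, where the *address* $d$ is a $j$-block and the *content* $b$ is a bit. A *table* is a sequence of rows, each a list of cells with $r$-blocks as addresses and tiles as contents.

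Every 0-block is a *counter*. A $(j+1)$-block is a counter if its addresses are counters with values $0,\dots,N_j-1$, in this order. Its contents then give its value in binary. A block is *correct* if it is a counter. A table is correct if each row is addressed by the counters $0,\dots,N_r-1$ and the rows form a solution.

A block or table is *plausible* if it passes these finite-state checks:

- Lists addressed by bits have exactly the addresses $0,1$.
- In every other list, the first address has all contents 0, and the last address is the only one with all contents 1.
- In a table, the horizontal and boundary constraints hold.

Take two cells that lie in consecutive addresses of a list, or in consecutive rows. Call them *suspect* if their contents would violate binary increment, or the vertical constraint, were the cells at the same position. By considering an innermost error, we see that a plausible word is incorrect exactly when two suspect cells have equal counters as addresses.

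*The network.* The agents are $1,\dots,r+1$, all tolerant. They spell words on a public signal, one letter per move, with guard $x>1$ and a reset of $x$. Meanwhile the environment places marks on signals $\mathit{mark}_0,\dots,\mathit{mark}_r$. Signal $\mathit{mark}_h$ designates at most two $h$-blocks. It is seen only by agent $h$, and by nobody if $h=0$.

Agent $r+1$ first spells a table. Whenever an agent $j$ finishes, the environment either concedes, moving to $\mathit{goal}$, or *challenges* at a level $h<j$. For a challenge, $\mathit{mark}_h$ must designate an admissible pair $(c,c')$, as defined below.

- If $h=0$, the agents win exactly when the two bits differ.
- If $h>0$, agent $h$ spells an $(h-1)$-block $a$ and a bit $b$. It thereby claims that the content at address $a$ is $b$ in $c$ and $1-b$ in $c'$.

The addresses of two suspect cells in the word just spelled form an admissible pair. After an answer $(a,b)$, so does each pair $(d,a)$ such that $(d,1-b)$ is a cell of $c$ or $(d,b)$ is a cell of $c'$. Spelling an implausible word, or spelling forever, loses. All these conditions can be checked by an arena of elementary size.

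*Correctness.* If a solution exists, agent $r+1$ spells it. Every challenge then consists of two different counters. The challenged agent sees them and truthfully names a position where they differ, which preserves this property. Levels decrease, so the agents win.

Suppose that no solution exists, and fix a profile. We construct a play in which every challenge consists of equal counters. If the word just spelled is plausible but incorrect, it has suspect cells with equal counters as addresses. If it is a correct counter $a$ answering equal counters $c,c'$, then the claim fails in $c$ or in $c'$. This gives an admissible pair $(d,a)$ with $d=a$.

In both cases the required level $h$ is below the index of every agent that has moved. We may therefore place the marks on $\mathit{mark}_h$ retroactively, without changing any decision made so far. The resulting play is consistent with the profile and never reaches $\mathit{goal}$. ∎

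## 6 Exact Delays, Sampling, and Races

### 6.1 Exact Delays in Open Networks

Tolerance restricts strategies. We now give a condition on networks under which it costs nothing, so that decidability also holds for the exact moves of [18].

**Definition 6.1.** A network is *open* if it has no invariants and satisfies the following conditions.

- At each controller location, transitions with the same action have the same guard, which uses only $<$ and $>$.
- Environment locations are unowned, their guards use only $\le$, $=$, and $\ge$, and no play blocks in one of them.
- $\mathcal W$ is built from locations, negated locations, and strict clock comparisons using $\wedge,\vee,\bigcirc,\mathbf U,\Box$.

**Theorem 6.2.** *An open network has a winning profile with all agents unrestricted if, and only if, it has one with all agents tolerant. Hence solving open networks with exact delays is decidable for arbitrary observation sets.*

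*Proof.* A tolerant profile gives an exact one by selecting a point in each interval. Conversely, let $\sigma$ be an exact winning profile. By Theorem 4.5, it suffices to win the game $\mathcal G$ built for $U=\varnothing$.

We use two facts about a valuation $z$ in the topological closure $\overline R$ of a region $R$.

1. For each $\delta$, some open successor $R'$ of $R$ satisfies $z+\delta\in\overline{R'}$.
2. For each successor $R'$ of $R$, some $\delta$ satisfies $z+\delta\in\overline{R'}$.

To prove them, take $z^k\in R$ converging to $z$. For (1), choose $\delta^k\to\delta$ with $[z^k+\delta^k]$ open, and pass to a subsequence on which this region is constant. For (2), choose $\delta^k\le c_{\max}+1$ with $z^k+\delta^k\in R'$, and pass to a convergent subsequence.

We attach to each faithful word of even length a *shadow* play, which is consistent with $\sigma$ and has the same transitions. Its public valuation will lie in the closure of the monitor's region. At a controller location, if $\sigma$ prescribes $(a,\delta)$ in the shadow, the player in charge plays $a$ with a region given by (1). At an environment location, the shadow uses a delay given by (2). Both selections follow fixed rules that depend only on the data in (1) and (2). Since $\mathrm{shift}$ is continuous, the closure property is preserved.

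At a controller location, the strict guard of $a$ holds at a point of $\overline{R'}$, and hence on $R'$. So the choice is legal, and every $a$-transition is also available in the shadow. At an environment location, a non-strict guard that holds on $R'$ also holds on $\overline{R'}$, so the shadow can follow. The monitor does not reject there, because faithful words represent plays and no play blocks.

Every move at a controller location announces its owner. As in Lemma 4.3, it follows that $\equiv$-equivalent words have shadows with the same delays, and that these choices define a profile of $\mathcal G$. Finally, each strict comparison that is true in the shadow is true in the symbolic configuration. Since $\mathcal W$ is monotone in these atoms, the profile wins. ∎

### 6.2 Sampling

Consider open networks without environment locations, with $\mathcal W=\Diamond\mathit{goal}$, in which $\mathit{goal}$ has only a self-loop that tests $x>1$ and resets $x$. A profile is *$N$-sampled* if it uses exact delays that are multiples of $1/N$.

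**Corollary 6.3.** *For these networks, it is decidable whether a winning $N$-sampled profile exists for some $N$. For each fixed $N\ge1$, the existence of a winning $N$-sampled profile is undecidable.*

*Proof.* A winning sampled profile gives a tolerant one by Theorem 6.2. Conversely, select a rational delay in each interval of a winning tolerant profile. The resulting tree of plays is finitely branching, so by König's lemma all plays reach $\mathit{goal}$ within some number $d$ of moves. After $d$ moves, use delay 2. Only finitely many delays now occur, and we let $N$ be a common denominator. Theorem 3.6(1) gives decidability.

Now fix $N$. By the standard encoding of halting computations [24], it is undecidable whether some square can be tiled with a white boundary. We modify case (a) of Section 5.3.

A third agent, which sees no signals, owns the input phase and decides when it ends. The guards in this phase, at the move of $l$, and at the sinks are $x>1$, and the third agent owns the sinks. The agents reach $\mathit{goal}$ if their tiles respect the boundary and, when $\xi'-\xi$ is one of the three permitted vectors, fit.

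The turn of agent $i$ now consists of $2N-1$ moves, each resetting $x$ and guarded by $x>0\wedge y<2$. Here $y$ is a second clock, reset when the turn begins. An $N$-sampled profile must give each of these moves delay $1/N$, so they convey nothing. As before, the agents win exactly when a square of the chosen size can be tiled. ∎

This reverses the familiar pattern in timed control, where fixing the sampling rate or the controller's resources gives decidability and leaving them free does not [10, 12].

### 6.3 Races

In classical Timed Games the players compete for the next move. Suppose that we allow this between tolerant agents. In a *race*, two agents simultaneously name open intervals, the environment picks a delay from each, and the agent with the shorter delay moves. The environment breaks ties.

**Proposition 6.4.** *If races are allowed, solving networks is undecidable for two tolerant agents with incomparable observations, a safety condition, and at most one race per play.*

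*Proof.* Termination of length-preserving string rewriting systems is undecidable [11]. For such a system, termination means that the one-step relation $\to$ has no cycle.

In an input phase, the environment shows a word $u$ to agent 1 and a word $v$ of the same length to agent 2. The arena checks, at the environment's hidden choice, either that $u=v$ or that $v\to u$. A race follows. Agent 1 must win it in the first case, and agent 2 in the second.

The intervals of a winning profile satisfy $I_1(v)<I_2(v)<I_1(u)$ whenever $v\to u$, so there is no cycle. Conversely, suppose there is no cycle. Number the words of each length so that $v\to u$ implies $r(v)<r(u)$. Then the intervals $I_1(u)=(2r(u),2r(u)+1)$ and $I_2(v)=(2r(v)+1,2r(v)+2)$ form a winning profile. ∎

## 7 Conclusion and Future Works

For strongly non-Zeno networks with public delays and turns, timed forks are the only obstruction to decidable synthesis from CLTLoc specifications. The result depends on the design of TCGs. Ownership of locations excludes races, and ownership of delays determines which decisions disclose the information on which they were based.

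Three questions remain. First, the strategies we construct may need ever shorter intervals, and Example 3.4 shows that this cannot always be avoided. It would be useful to identify the networks that can be won with a fixed lower bound on interval length. Second, we have not determined the exact complexity for each fixed architecture. Third, we have not implemented the algorithm, and a practical version would need a symbolic representation of types.
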